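# Min-Sum Clustering with One Distance Query per Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $n$ points can be divided into $k$ clusters under the min-sum objective when we may make only one *one versus all* distance query per cluster. We assume nothing about the metric or the cluster sizes. The best possible approximation ratio is $\Theta(\log^2 k)$. More generally, with $k+\Delta<2k$ queries it is $\Theta(1+\log^2\frac{k}{\Delta+1})$, and with fewer than $k$ queries it is at least $k$. Sampling in the style of $k$-means++ has ratio $\Omega(k)$. An optimal rule gives each point a random priority once, and then always queries the point that maximizes its distance to the earlier queries divided by its squared priority. With $O(k)$ queries the same rule achieves any fixed ratio above 2, whereas any fixed ratio below 2 requires $\Omega(k\log k)$ queries. It also yields a polynomial-time $O(\log k)$-approximation for min-sum clustering.

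## 1 Introduction

Searching a sequence database with one protein is routine, but repeating the search for every protein in the database is often too expensive. Voevodski, Balcan, Röglin, Teng and Xia [VBR+10, VBR+11] model one search as a *one versus all* query, which reveals the distances from a chosen point, called a landmark, to all other points. In [VBR+11] they recover a target clustering from a few random landmarks, $O(k\log k)$ of them when the $k$ clusters are balanced. They need the clusters to be large and the min-sum objective to be approximation stable in the sense of [BBG09]. They also remark that their procedure returns a clustering on every input, but they prove nothing about it once these assumptions fail.

We ask what can be guaranteed in an arbitrary metric on the smallest reasonable budget, which is one query per cluster. Let $R(k,q)$ be the best expected approximation ratio for min-sum $k$-clustering that can be achieved with $q$ queries. We prove the following.

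| Number of queries $q$ | $R(k,q)$ |
|---|---|
| $q<k$ | at least $k$ |
| $q=k$ | $\Theta(\log^2k)$ |
| $q=k+\Delta$ with $0\le\Delta<k$ | $\Theta(1+\log^2\frac{k}{\Delta+1})$ |
| $q=\omega(k)$ and $q=o(k\log k)$ | $2\pm o(1)$ |

All the upper bounds come from one sequence of landmarks, which is chosen without knowing $k$ or the optimum value. For $q=k$ the whole algorithm can be run in polynomial time.

The last row has a counterpart for stable instances. The analysis of [VBR+11] covers the $(c,\epsilon)$-property for min-sum when $c>2$, because it passes through the balanced $k$-median objective. We show that this factor of 2 is a real threshold. For $c>2$ an $\epsilon$-close clustering can be found with $O(k)$ queries, whatever the cluster sizes. For every $c<2$ there is an $\epsilon$ for which $\Omega(k\log k)$ queries are needed.

The closest analogue of our main result concerns $k$-means. The $k$-means++ algorithm [AV07] uses $k$ one versus all queries and has ratio $O(\log k)$, which improves to $O(1+\log(k/\Delta))$ with $k+\Delta$ centers, $1\le\Delta\le k$ [MRS20]. We borrow from these papers the distinction between covered and uncovered clusters. Their sampling method does not carry over, because the min-sum cost of a cluster is quadratic in its size. Karthik et al. [KLR+24] observe that such sampling can overlook costly min-sum clusters. We show that with $k$ landmarks it has ratio $\Omega(k)$ for every power of the distance.

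Instead we run the weighted version, due to Dyer and Frieze [DF85], of farthest-first traversal [Gon85], and we give it random weights. The new ingredient is a bound on the chance that two given points both become landmarks (Lemma 2). Its proof conditions on a threshold determined by the remaining points, an idea used for priority sampling in [DLT07].

Several other algorithms for min-sum read only part of the metric or build a small summary of it. Czumaj and Sohler [CS10] construct a constant-factor summary of size $\mathrm{poly}(k\log n)$. Dallal and Krauthgamer [DK26] construct coresets of size proportional to $k\log n$ in doubling metrics. Karthik et al. [KLR+26] give a $(1+\eta)$-approximation in time $n^{1+o(1)}2^{2^{O(k\log(k/\eta))}}$. None of these gives a guarantee for $k$, or $O(k)$, one versus all queries. For general $k$, the best published polynomial-time ratio we know of is $O(\log n)$ [BFSS19], which improved on [BCR01] and uses all the distances. We obtain $O(\log k)$ with fewer than $2k$ queries.

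## 2 Preliminaries

Let $S$ be a set of $n$ points with an unknown metric $d$, and let $k\ge2$. A query at $l\in S$ returns $d(l,x)$ for all $x\in S$. Queries may be randomized and adaptive. A $k$-clustering $C=\{C_1,\dots,C_k\}$ is a partition of $S$, in which we allow empty parts. Its *min-sum* cost is
$$\Phi(C)=\sum_{i=1}^k\Phi(C_i),\qquad \Phi(C_i)=\sum_{\{x,y\}\subseteq C_i}d(x,y).$$
The balanced $k$-median objective is within a factor of 2 of $\Phi$ [BCR01], so our $\Theta(\cdot)$ bounds hold for it as well.

We write $\mathrm{OPT}$ for the minimum of $\Phi$. Formally, $R(k,q)$ is the infimum, over algorithms that make at most $q$ queries, of the supremum of $\mathbb E[\Phi(C)]/\mathrm{OPT}$ over instances with $n>k$, where $C$ is the output. This definition does not restrict running time. When we discuss running time, arithmetic operations and drawing a uniform real number take unit time.

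The distance between two clusterings is $\mathrm{dist}(C,C')=\min_\sigma\frac1n\sum_i|C_i\setminus C'_{\sigma(i)}|$, where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$. They are *$\epsilon$-close* if this distance is less than $\epsilon$.

**Definition 1 ([BBG09]).** An instance has the *$(c,\epsilon)$-property* for min-sum, with respect to a target clustering $C_T$, if every $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ is $\epsilon$-close to $C_T$.

For a set of landmarks $L$, let $d(x,L)=\min_{l\in L}d(x,l)$. Define the *landmark metric* by $d_L(x,x)=0$ and
$$d_L(x,y)=\min_{l\in L}\big(d(x,l)+d(l,y)\big)\quad\text{for }x\ne y.$$
It is determined by the answers to the queries, and $d_L\ge d$. It satisfies the triangle inequality because $d(l,v)\le d(l,y)+d(y,l')+d(l',v)$ for any $l,l'\in L$. We write $\Phi_L$ for the min-sum cost under $d_L$.

## 3 Algorithm Overview

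Our algorithm gives every point $x$ an independent *priority* $u_x$, uniform in $(0,1)$, and never draws it again. The point of least priority is the first landmark. Each later landmark is the point whose distance to the current landmarks is largest relative to its squared priority. When the budget is spent, we cluster the points using the landmark metric.

> **Algorithm 1** Priority-Landmark-Clustering$(S,k,q)$
> 1. for each $x\in S$, draw $u_x$ uniformly from $(0,1)$ and set $w_x=u_x^2$;
> 2. query $l_1=\arg\min_x w_x$ and set $L=\{l_1\}$;
> 3. **for** $i=2,\dots,q$ **do**
> 4. $\quad$ query $l_i=\arg\max_x d(x,L)/w_x$ and add it to $L$;
> 5. **return** a $k$-clustering $C$ that minimizes $\Phi_L$.

**Theorem 1.** *Let $0\le\Delta<k$. On every metric, Priority-Landmark-Clustering$(S,k,k+\Delta)$ makes at most $k+\Delta$ one versus all queries and outputs a clustering $C$ with*
$$\mathbb E[\Phi(C)]\le\mathbb E[\Phi_L(C)]\le 8\Big(\ln\frac{k}{\Delta+1}+2\Big)^2\,\mathrm{OPT}.$$

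Theorem 5 shows that no algorithm improves on this by more than a constant factor. Line 5 is NP-hard as written, and Theorem 3 replaces it with a polynomial-time step.

To see why the rule works, consider a tight group of $m$ points at distance $r$ from the landmarks. Until we query one of them, we cannot rule out that grouping them costs about $m^2r$. The least priority in the group is about $1/m$, so its best score in line 4 is also about $m^2r$. The rule therefore finds the most expensive unexplored group without counting its points.

The danger is that we spend two queries on one cluster and leave another cluster with none. Keeping the priorities fixed limits this. If the scores are still at least $T$ at the end, then two points $x,y$ can both be landmarks only if *both* priorities are $O(\sqrt{d(x,y)/T})$. For fixed $T$ this has probability $O(d(x,y)/T)$. Summing over the pairs inside the optimal clusters gives $O(\mathrm{OPT}/T)$ wasted queries. Each one leaves a cluster unexplored, at a cost of about $T$. The squared logarithm appears because the unexplored clusters tend to be those whose least priority is larger than usual, by up to a logarithmic factor.

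## 4 Algorithm Analysis

We begin with the implementation and with the properties of the landmark set. We then prove Theorem 1 and three extensions of it. The lemmas they use are proved at the end of the section. If $n\le q$ we can query every point, and then $d_L=d$, so we assume that $n>q\ge k$.

### 4.1 Algorithm Description

We store $d(x,L)$ for every $x$ and update it after each query, so lines 1–4 take $O(nq)$ time. Line 5 needs no further queries. Since $d_L$ is a metric, any approximation algorithm for min-sum can be used there, and the bound is multiplied by its ratio.

The following *tree version* of line 5 loses only an additive $O(\log q)$ term and a constant factor. It uses the random decomposition of [CKR04, FRT04], with the landmarks as the only centers. A similar use of few centers appears in [ABM+19] for capacitated $k$-median.

Choose a uniformly random order of $L$ and a uniform $\beta\in[1,2)$. For each integer $j$, let $\pi_j(x)$ be the first landmark in this order within distance $\beta2^j$ of $x$. If there is none, let $\pi_j(x)=x$. For $x\ne y$ define
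$$\rho(x,y)=2^{J+3},\qquad J=\max\{j:\pi_j(x)\ne\pi_j(y)\}.$$
The two labels differ for all small $j$ and agree for all large $j$, so $J$ is well defined. The function $\rho$ is an ultrametric whose values are powers of 2, and it can be computed from the answers in polynomial time. Up to a constant factor, it is the metric on the leaves of a 2-hierarchically separated tree (2-HST).

Behsaz, Friggstad, Salavatipour and Sivakumar [BFSS19] prove that *balanced $k$-median, and hence min-sum $k$-clustering, has a polynomial-time constant-factor approximation on 2-HSTs*. The tree version returns the output of their algorithm on $(S,\rho)$. Only Theorem 3 depends on this result.

### 4.2 Structure of the Landmark Set

From now on $L$ is the final set of $q$ landmarks, and $r(x)=d(x,L)$. For a nonempty proper subset $L'$ of $S$ let
$$\mathrm{rad}(L')=\max_{v\notin L'}\frac{d(v,L')}{w_v},\qquad\text{and let } T=\mathrm{rad}(L).$$
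Thus $r(y)\le Tw_y$ for every $y$. Lemma 1 shows that the following hold for any positive weights.

1. For all $l\in L$ and $y\in S$, we have $r(y)\le 3d(l,y)\,w_y/(w_l+w_y)$.
2. For distinct $x,y\in L$, we have $d(x,y)\ge T(w_x+w_y)/3$.
3. For every set $L'$ of $q$ points, we have $\mathrm{rad}(L')\ge T/3$.

Fix an optimal clustering $C^*=\{C_1^*,\dots,C_k^*\}$ with nonempty parts, and let $n_i=|C_i^*|$. A cluster is *covered* if it contains a landmark. An *inner pair* is a pair of distinct points in the same cluster of $C^*$, so the distances of the inner pairs add up to $\mathrm{OPT}$. Let $N$ be the number of inner pairs contained in $L$.

For $y\in C_i^*$ let $D_i(y)=\sum_{x\in C_i^*}d(x,y)$. The average of $D_i$ over $C_i^*$ is $2\Phi(C_i^*)/n_i$. Passing through the landmark nearest to $y$ gives $d_L(x,x')\le d(x,y)+d(x',y)+2r(y)$. Hence, for every $y\in C_i^*$,
$$\Phi_L(C_i^*)\le(n_i-1)D_i(y)+n_i(n_i-1)\,r(y).\tag{1}$$

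### 4.3 Proof of Theorem 1

We apply (1) to the point of least priority in each cluster. Covered clusters cost $O(\mathrm{OPT})$ in expectation, by Lemma 3. Uncovered clusters are charged to the inner pairs in $L$. The difficulty is that $T$ depends on the priorities. Lemma 2 removes it by showing that if $x$ and $y$ are both landmarks, then the other priorities determine $T$ to within a factor of 3.

*Proof.* Since $\Phi(C)\le\Phi_L(C)\le\Phi_L(C^*)$, it suffices to bound $\mathbb E[\Phi_L(C^*)]$. Let $y_i$ be the point of least priority in $C_i^*$, and let $Z_i=n_iu_{y_i}$. By (1) and $r(y_i)\le Tu_{y_i}^2$,
$$\Phi_L(C^*)\le\sum_i(n_i-1)D_i(y_i)+\sum_{i\text{ covered}}n_i(n_i-1)r(y_i)+T\sum_{j\text{ uncovered}}Z_j^2.\tag{2}$$
The point $y_i$ is uniform in $C_i^*$, so the first sum has expectation at most $2\,\mathrm{OPT}$. By Lemma 3 the second sum has expectation at most $6\,\mathrm{OPT}$.

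For the third sum, put $\lambda=\ln\frac{k}{\Delta+1}\ge0$ and
$$G_i=\lambda^2+\frac1{\Delta+1}\sum_{j\ne i}(Z_j^2-\lambda^2)^+,$$
where $a^+=\max(a,0)$. Note that $G_i$ does not depend on the priorities in $C_i^*$. We have $\Pr[Z_j>s]=((1-s/n_j)^+)^{n_j}\le e^{-s}$ for $s\ge0$, so
$$\mathbb E(Z_j^2-\lambda^2)^+\le\int_\lambda^\infty2se^{-s}\,ds=2(\lambda+1)\frac{\Delta+1}{k}.$$
It follows that $\mathbb E[G_i]\le\lambda^2+2\lambda+2$.

Suppose that $h\ge1$ clusters are uncovered. Then $k+\Delta$ landmarks lie in $k-h$ clusters. A cluster with $a\ge1$ landmarks contributes at least $a-1$ to $N$, so $N\ge h+\Delta$. In particular $N\ge h$ and $N\ge\Delta+1$, which gives
$$\sum_{j\text{ uncovered}}Z_j^2\le N\Big(\lambda^2+\frac1{\Delta+1}\sum_{j\text{ uncovered}}(Z_j^2-\lambda^2)^+\Big).$$
The expression in parentheses is at most $G_i$ for every covered $i$. Therefore
$$T\sum_{j\text{ uncovered}}Z_j^2\le\sum_i\sum_{\{x,y\}\subseteq C_i^*}T\,G_i\,\mathbf 1[x,y\in L],$$
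and this also holds when $h=0$. By Lemma 2, the term for $\{x,y\}$ has expectation at most $8d(x,y)\,\mathbb E[G_i]$. So the third sum in (2) has expectation at most $8(\lambda^2+2\lambda+2)\mathrm{OPT}$.

The three bounds add up to $8(\lambda^2+2\lambda+3)\mathrm{OPT}\le8(\lambda+2)^2\mathrm{OPT}$. ∎

With a larger budget the ratio approaches 2.

**Theorem 2.** *If $q\ge2k$, the output $C$ of Algorithm 1 satisfies $\mathbb E[\Phi(C)]\le(2+128k^2/q^2)\mathrm{OPT}$.*

*If $\alpha,\delta\in(0,1]$ and $q\ge34k/\sqrt{\alpha^3\delta}$, then $\Phi(C)\le2(1+\alpha)\mathrm{OPT}$ with probability at least $1-\delta$. In that event $C$ is $\epsilon$-close to $C_T$ whenever the instance has the $(2(1+\alpha),\epsilon)$-property for min-sum.*

*Proof.* Fix sets $Y_i\subseteq C_i^*$ with $|Y_i|\ge\theta n_i$, where $\theta>0$. Let $y_i$ now be the point of least priority in $Y_i$, and put $G=\sum_i(n_iu_{y_i})^2$. By (1),
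$$\Phi(C)\le\sum_i(n_i-1)D_i(y_i)+TG.\tag{3}$$

For an inner pair $\{x,y\}$, let $G_{xy}\ge G$ be the value of $G$ recomputed with $u_x$ and $u_y$ set to 1. The minimum of $a$ uniform variables, taken to be 1 if $a=0$, has second moment $2/((a+1)(a+2))$. This is at most $4/m^2$ when $a\ge\max(m-2,0)$. Hence $\mathbb E[G_{xy}]\le4k/\theta^2$.

By convexity, $N\ge(q^2/k-q)/2\ge q^2/(4k)$. Summing over the inner pairs and using Lemma 2,
$$\mathbb E[TG]\le\frac{4k}{q^2}\sum_{\{x,y\}}\mathbb E\big[T\,G_{xy}\,\mathbf 1[x,y\in L]\big]\le\frac{128k^2}{\theta^2q^2}\,\mathrm{OPT}.$$
The first claim follows by taking $Y_i=C_i^*$.

For the second claim, let $Y_i$ consist of the points at which $D_i$ is at most $1+\alpha/2$ times its average. By Markov's inequality we may take $\theta=\alpha/3$. The sum in (3) is then always at most $(2+\alpha)\mathrm{OPT}$. Markov's inequality also gives $\Pr[TG>\alpha\,\mathrm{OPT}]\le1152k^2/(\alpha^3q^2)\le\delta$. ∎

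Compared with [VBR+11], Theorem 2 needs no lower bound on the cluster sizes, has error $\epsilon$ in place of $O(\epsilon/\alpha)$, and uses a number of queries that is linear in $k$ and independent of $\epsilon$. The price is that the queries are adaptive and line 5 is expensive. For polynomial time we have the following guarantee.

**Theorem 3.** *Let $0\le\Delta<k$. With $k+\Delta$ queries, the tree version of Algorithm 1 runs in polynomial time and has expected approximation ratio $O(\log k+\log^2\frac{k}{\Delta+1})$. This is $O(\log^2k)$ with $k$ queries and $O(\log k)$ with $2k-1$ queries.*

*Proof.* Let $\Phi_\rho$ be the min-sum cost under $\rho$. By Lemma 4 we have $\rho\ge d$, so the output satisfies $\Phi(C)\le\Phi_\rho(C)=O(\Phi_\rho(C^*))$. The same lemma gives
$$\mathbb E[\Phi_\rho(C^*)]\le8(1+\ln q)\,\mathrm{OPT}+16\,\mathbb E[\Phi_L(C^*)].$$
The last expectation was bounded in the proof of Theorem 1. ∎

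The method also handles powers of distances, which includes squared Euclidean min-sum clustering.

**Theorem 4.** *Let $z\ge1$ and $0\le\Delta<k$, and let a pair in the same cluster cost $d(x,y)^z$. Run Algorithm 1 with $q=k+\Delta$, with weights $w_x=u_x^{2/z}$, and with costs $d_L^z$ in line 5. The expected approximation ratio is at most $36^z(\ln\frac{k}{\Delta+1}+2)^2$.*

*Proof.* We follow the proof of Theorem 1, with $C^*$ optimal for the new cost. By convexity,
$$d_L(x,x')^z\le4^{z-1}\big(d(x,y)^z+d(x',y)^z+2r(y)^z\big).$$
Also $r(y)^z\le T^zu_y^2$. So (2) holds with $d,r,T$ replaced by their $z$th powers and with an extra factor of $4^{z-1}$. By the general forms of Lemmas 2 and 3, its three sums have expectations at most $2$, $2\cdot3^z$ and $9^z(\lambda^2+2\lambda+2)$ times the optimum. Since $2+2\cdot3^z\le9^z$, the claim follows. ∎

It remains to prove the lemmas. The first is essentially the analysis of the weighted $k$-center heuristic in [DF85].

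**Lemma 1.** *For any positive weights $w_x$, the landmarks chosen in lines 2–4 have properties 1–3 of Section 4.2.*

*Proof.* Let $L_i=\{l_1,\dots,l_i\}$. We claim that for $l=l_i$ and every $y\in S$,
$$d(y,L_i)\le\frac{3w_y}{w_l+w_y}\,d(l,y).\tag{4}$$
If $w_l\le2w_y$, the right side is at least $d(l,y)$ and the claim is clear. Otherwise $i>1$, because $l_1$ has the least weight. Write $a=d(y,L_{i-1})$. The choice of $l$ gives
$$\frac a{w_y}\le\frac{d(l,L_{i-1})}{w_l}\le\frac{a+d(l,y)}{w_l}.$$
So $a\le d(l,y)\,w_y/(w_l-w_y)$. Since $w_l>2w_y$, we have $w_l-w_y\ge(w_l+w_y)/3$. This proves (4), and property 1 follows.

Let $l_{q+1}\notin L$ be a point attaining the maximum that defines $T$. Take $x=l_i$ and $y=l_j$ with $i<j\le q+1$. By (4),
$$T\le\mathrm{rad}(L_{j-1})=\frac{d(y,L_{j-1})}{w_y}\le\frac{d(y,L_i)}{w_y}\le\frac{3d(x,y)}{w_x+w_y}.$$
So property 2 holds, and it holds for all of $l_1,\dots,l_{q+1}$.

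If $|L'|=q$, then two of these $q+1$ points, say $x$ and $y$, share a nearest point in $L'$. Hence $T(w_x+w_y)/3\le d(x,y)\le\mathrm{rad}(L')(w_x+w_y)$, which is property 3. ∎

**Lemma 2.** *Let $x\ne y$, and let $G\ge0$ be a function of the priorities of the points other than $x$ and $y$. Then*
$$\mathbb E\big[T\,G\,\mathbf 1[x,y\in L]\big]\le8\,d(x,y)\,\mathbb E[G].$$
*With the weights $w_v=u_v^{2/z}$, we have $\mathbb E\big[T^zG\,\mathbf 1[x,y\in L]\big]\le9^zd(x,y)^z\,\mathbb E[G]$.*

*Proof.* Define
$$T_{xy}=\min\{\mathrm{rad}(L'):\ |L'|=q,\ \{x,y\}\subseteq L'\}.$$
This number is positive. It does not depend on $u_x$ or $u_y$, because $\mathrm{rad}(L')$ involves only the weights of points outside $L'$.

Suppose that $x,y\in L$. Then $L$ is one of the sets in the minimum, so $T_{xy}\le T$. Property 3 gives $T\le3T_{xy}$. Property 2 gives $w_x+w_y\le3d(x,y)/T\le b$, where $b=3d(x,y)/T_{xy}$. Therefore, for all values of the priorities,
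$$T\,\mathbf 1[x,y\in L]\le3T_{xy}\,\mathbf 1[w_x+w_y\le b].\tag{5}$$

Condition on all priorities except $u_x$ and $u_y$. This fixes $G$, $T_{xy}$ and $b$. The event $u_x^2+u_y^2\le b$ has probability at most $\pi b/4$, the area of a quarter disc. So the right side of (5) has conditional expectation at most $\frac{9\pi}4d(x,y)\le8d(x,y)$. Multiplying by $G$ and averaging proves the first claim.

For general $z$, the event $w_x+w_y\le b$ implies $u_x,u_y\le b^{z/2}$, so it has probability at most $b^z$. The $z$th power of the right side of (5) then has conditional expectation at most $(3T_{xy}b)^z=9^zd(x,y)^z$. ∎

**Lemma 3.** *Let $y_i$ be the point of least priority in $C_i^*$. With the weights $w_v=u_v^{2/z}$,*
$$\mathbb E\big[n_i(n_i-1)\,r(y_i)^z\,\mathbf 1[C_i^*\text{ is covered}]\big]\le2\cdot3^z\sum_{\{x,y\}\subseteq C_i^*}d(x,y)^z.$$
*For $z=1$ the right side is $6\,\Phi(C_i^*)$.*

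*Proof.* We may assume $n_i\ge2$. List the cluster as $x_1=y_i,x_2,\dots,x_{n_i}$ in order of increasing priority. If $x_1\in L$, then $r(y_i)=0$. If $x_j\in L$ for some $j\ge2$, we apply property 1 with $l=x_j$. In all cases
$$r(y_i)^z\,\mathbf 1[C_i^*\text{ is covered}]\le3^z\sum_{j\ge2}d(x_1,x_j)^z\,(u_{x_1}/u_{x_j})^2.$$

The order of the points is uniform and is independent of the sorted values of the priorities. So the two factors in each term are independent, and $\{x_1,x_j\}$ is a uniformly random pair of the cluster. The ratio $u_{x_1}/u_{x_j}$ is distributed as the minimum of $j-1$ uniform variables, and has second moment $2/(j(j+1))$. These moments add up to at most 1. The right side therefore has expectation at most $3^z$ times the average of $d^z$ over the $n_i(n_i-1)/2$ pairs. ∎

**Lemma 4.** *For every set $L$ of $q$ landmarks and all $x\ne y$, we have $\rho(x,y)\ge d(x,y)$ and*
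$$\mathbb E[\rho(x,y)]\le8(1+\ln q)\,d(x,y)+16\,d_L(x,y).$$

*Proof.* At level $J+1$ the two points have the same label, which must be a landmark. So $d(x,y)\le2\beta2^{J+1}\le\rho(x,y)$.

For the expectation we use $\rho(x,y)\le\sum_j2^{j+3}\,\mathbf 1[\pi_j(x)\ne\pi_j(y)]$. The levels with $2^j<d_L(x,y)$ contribute at most $16d_L(x,y)$. At every other level both labels are landmarks.

Number the landmarks in order of increasing distance to $\{x,y\}$. Let $a_s\le b_s$ be the two distances from the $s$th landmark to $x$ and $y$, so $b_s-a_s\le d(x,y)$. Suppose the labels differ at one of the remaining levels $j$. Consider the first landmark in the random order that is within $\beta2^j$ of $\{x,y\}$, and let $s$ be its number. Then $\beta2^j\in[a_s,b_s)$, and this landmark precedes those numbered $1,\dots,s-1$. For given $s$ and $j$, these two independent events both occur with probability
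$$\frac1s\cdot2^{-j}\,\big|[a_s,b_s)\cap[2^j,2^{j+1})\big|.$$
Multiplying by $2^{j+3}$ and summing over $j$ and $s$ gives at most $8d(x,y)\sum_{s\le q}1/s$. ∎

## 5 Lower Bounds

The bounds in this section hold regardless of running time. In Theorems 5 and 6 we analyze a deterministic algorithm on a random instance. Averaging then gives a fixed hard instance for each randomized algorithm. We first show that Theorem 1 is tight.

**Theorem 5.** *Let $0\le\Delta<k$. For every algorithm that makes at most $k+\Delta$ queries, there is an instance on which, with probability at least $0.9$, its output costs at least $10^{-5}\ln^2\!\big(\frac{k}{\Delta+1}\big)\,\mathrm{OPT}$.*

*Proof.* Put $t=\Delta+1$. We may assume $k\ge10^5t$, since otherwise the claimed ratio is below 1. Let
$$\tau=\ln\frac{k-t}{100t}\ge\frac12\ln\frac kt.$$
The instance has $k-t$ *families* of $s$ points each and $\mu=\lceil400ts/\tau\rceil$ *outliers*. These roles are assigned to the points uniformly at random. Two points of the same family are at distance $\gamma=n^{-2}$, and all other pairs are at distance 1. Asymptotic notation refers to $s\to\infty$.

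Giving each family its own cluster and dividing the outliers evenly among $t$ clusters shows that
$$\mathrm{OPT}\le\frac{\mu^2}{2t}+1=(80000+o(1))\frac{ts^2}{\tau^2}.\tag{6}$$

A query *exposes* either a whole family or a single outlier. The answer to a query at an exposed point is already known, so we may assume that the algorithm makes exactly $k+\Delta$ queries, all at unexposed points. Given the answers so far, the roles of the unexposed points are uniformly random. So, whatever the algorithm does, each unexposed family is $s$ times as likely to be exposed next as each unexposed outlier.

We can therefore generate the order of exposure with independent exponential clocks, of rate 1 for each family and rate $1/s$ for each outlier. Let $H$ be the number of families whose clocks have not rung by time $\tau$, and let $M$ be the number of outliers whose clocks have. These are binomial variables with means $100t$ and $400t+o(1)$. By Chebyshev's inequality, with probability at least $0.95$ we have $50t\le H\le150t$ and $M\ge152t$. In that case $k-t-H+M\ge k+t$ clocks ring by time $\tau$, which is more than the number of queries. The algorithm then finishes with $j\ge50t$ families unexposed.

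Condition on such a run, which fixes the output. Any $k$-clustering puts at least
$$\frac{n^2}{2k}-\frac n2\ge\frac{(k-2t)s^2}2-\frac n2$$
pairs together. At most $(k-t-j)s^2/2$ of these pairs lie inside exposed families. For large $s$, this leaves at least $(j-t)s^2/2-n/2\ge24ts^2$ other pairs.

Each of the other pairs is at distance $\gamma$ with conditional probability at most $(s-1)/(js-1)\le1/50$. By Markov's inequality, with conditional probability at least $0.96$, at least half of them are at distance 1. So with probability at least $0.9$ the output costs at least $12ts^2$. By (6) the ratio is then at least $12\tau^2/80001\ge10^{-5}\ln^2(k/t)$. ∎

These instances are ultrametrics, so they embed isometrically in Euclidean space. The proof is unchanged for the costs $d^z$. Hence Theorem 4 is also tight for every fixed $z$, even for Euclidean inputs.

Next we show that the constant 2 in Theorem 2 cannot be lowered, either for approximation or for recovering the target.

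**Theorem 6.** *For all $c\in(1,2)$ and $\delta>0$ there are $\epsilon\in(0,1)$ and $\kappa>0$ such that the following holds for all large $k$. For every algorithm that makes at most $\kappa k\ln k$ queries, there is an instance with the $(c,\epsilon)$-property for min-sum on which the output is $\epsilon$-close to $C_T$ with probability at most $\delta$. In particular, the output is a $c$-approximation with probability at most $\delta$.*

*Proof.* Put $p=(2-c)/2$ and $\epsilon=1-p^2/4$. Give each point $x$ an independent uniform label $g(x)\in\{1,\dots,k\}$, and let $C_T=\{F_1,\dots,F_k\}$ consist of the label classes. Points with equal labels are at distance 1. Every other pair is independently at distance 1 with probability $p$, and at distance 2 otherwise. This is a metric. Asymptotic notation refers to $n\to\infty$ with $k$ fixed.

We first show that the instance has the $(c,\epsilon)$-property with probability $1-o(1)$. For a clustering $C$ define
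$$a_{ij}=\frac kn|C_i\cap F_j|,\qquad a_i=\sum_ja_{ij},\qquad A=\frac1k\sum_ia_i^2,\qquad B=\frac1k\sum_{i,j}a_{ij}^2.$$
Then $\sum_ia_i=k$ and $A\ge\max(1,B)$. Apply Hoeffding's inequality, conditionally on the labels, with a union bound over the $k^n$ clusterings. With probability $1-o(1)$, every class has size $n/k+o(n)$ and, uniformly in $C$,
$$\Phi(C)=\frac{n^2}{2k}\big((2-p)A-(1-p)B+o(1)\big).$$
The target costs $(1+o(1))n^2/(2k)$. So any $c$-approximation has $(2-p)A-(1-p)B\le2-2p+o(1)$. For large $n$ this implies $A\le2$ and $B\ge p-o(1)$.

The matrix with entries $a_{ij}/(1+a_i)$ has row and column sums at most $1+o(1)$. By Birkhoff's theorem, after scaling by $1-o(1)$ it is dominated by a convex combination of permutation matrices. With the Cauchy–Schwarz inequality this gives
$$\max_\sigma\sum_ia_{i\sigma(i)}\ge(1-o(1))\sum_{i,j}\frac{a_{ij}^2}{1+a_i}\ge\frac{(1-o(1))(kB)^2}{\sum_{i,j}a_{ij}^2(1+a_i)}.$$
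Since $a_{ij}\le1+o(1)$, the denominator is at most $(1+o(1))(k+kA)\le(3+o(1))k$. Hence $\mathrm{dist}(C,C_T)\le1-p^2/3+o(1)<\epsilon$, as required.

Now consider an algorithm that makes $q\le\kappa k\ln k$ queries. We also tell it the label of each landmark. Given its transcript, the labels of the unqueried points are independent, because the likelihood of the transcript factors over these points. For an unqueried point $x$, let $\hat g(x)$ be its most likely label given the transcript, and let $b_x$ be the conditional probability of that label. Then $\mathbb E\sum_xb_x$ is the expected number of unqueried points with $g(x)=\hat g(x)$.

Put $h=\ln k/(2\ln(1/p))$, and call a label *heavy* if more than $h$ landmarks carry it. At most $q/h$ labels are heavy. So the expected number of points with heavy labels is at most $(q/h)(n/k+o(n))\le(2\kappa\ln(1/p)+o(1))n$.

To handle the other labels, fix $x$. Let $P_j$ be the distribution of the transcript given $g(x)=j$. Let $P_0$ be its distribution when $x$ gets a new label shared with no other point. Consider a transcript $\omega$ in which $x$ is unqueried and $j$ is not heavy. Its probabilities under $P_j$ and $P_0$ differ only in the factors for the distances from $x$ to landmarks of label $j$. Hence $P_j(\omega)\le p^{-h}P_0(\omega)=\sqrt k\,P_0(\omega)$. Each transcript determines one value of $\hat g(x)$, so
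$$\Pr[x\text{ is unqueried, and }g(x)=\hat g(x)\text{ is not heavy}]\le\sum_\omega\frac1k\sqrt k\,P_0(\omega)\le\frac1{\sqrt k}.$$

It follows that $\mathbb E\sum_xb_x\le(k^{-1/2}+2\kappa\ln(1/p)+o(1))n$. For small $\kappa$ and large $k$, Markov's inequality gives $\sum_xb_x\le p^2n/5$ with probability at least $1-\delta/2$.

Condition on such a transcript, which fixes the output. For each matching $\sigma$, the number of correctly placed unqueried points is a sum of independent indicators, with total mean at most $p^2n/5$. By Hoeffding's inequality and a union bound over the $k!$ matchings, the output is $\epsilon$-close to $C_T$ with conditional probability $o(1)$. The overall success probability is at most $\delta/2+o(1)$. For large $n$ it is still at most $\delta$ after conditioning on the $(c,\epsilon)$-property. ∎

Theorems 2 and 6 together give the last row of the table in Section 1. The next proposition gives the first row.

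**Proposition 1.** *$R(k,k-1)\ge k$.*

*Proof.* We may assume that the algorithm queries exactly $k-1$ distinct points. Run it on the metric in which all distances are 1. Suppose that with positive probability it queries a set $Q$ and returns a clustering $C$ other than the one formed by $S\setminus Q$ and the singletons of $Q$. Then $C$ puts some point of $Q$ together with another point.

Shrink all distances inside $S\setminus Q$ to $\gamma$. The same run has the same probability and costs at least 1, while $\mathrm{OPT}\le\gamma n^2$. The expected ratio is therefore unbounded as $\gamma\to0$.

So an algorithm with a finite ratio always pays $\binom{n-k+1}2$ on the original metric, where $\mathrm{OPT}\le n^2/(2k)$. Letting $n\to\infty$ proves the claim. ∎

Finally, we show that drawing a fresh sample at each step, as $k$-means++ does, cannot replace the fixed priorities.

**Proposition 2.** *Let $k\ge6$ and $z>0$. Choose one landmark uniformly, and then $k-1$ more, each with probability proportional to $d(x,L)^z$. Any method of clustering from the answers has worst-case expected ratio at least $k/50$.*

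*Proof.* The instance has $k-2$ *parts* at distance $\Lambda$ from one another. Each of the first $k-3$ parts has $m$ points at mutual distance 1. The last part consists of three families $F_0,F_1,F_2$ of sizes $8km$, $km$ and $km$, with distance $\gamma$ inside a family and 1 between families. The split of $F_1\cup F_2$ into its two families is uniformly random. We take $m$ large, and then $\Lambda$ large and $\gamma$ small. Then $\mathrm{OPT}\le km^2/2$.

With probability $1-o(1)$ the first $k-2$ landmarks lie in different parts. The one in the last part lies in $F_0$ with probability $4/5-o(1)$. Each of the final two landmarks then falls in the first $k-3$ parts with probability $\frac{k-3}{3k-3}-o(1)\ge\frac15-o(1)$. So with probability at least $1/32$ no landmark lies in $F_1\cup F_2$, and the answers reveal nothing about its split.

Consider this event. An output that mixes two parts costs at least $\Lambda$. Any other output uses at most three clusters for the last part, and so puts at least $(2/3-o(1))(km)^2$ pairs of $F_1\cup F_2$ together. Each of these pairs is at distance 1 with probability at least $1/2$. The expected ratio is therefore at least $(1-o(1))k/48$. ∎

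## 6 Conclusion

With one distance query per cluster, the best approximation ratio for min-sum clustering in an arbitrary metric is $\Theta(\log^2k)$. Farthest-first traversal with fixed random priorities attains it. The same rule is optimal up to a constant factor for every budget of at least $k$ queries, and its ratio approaches 2, which is the limit for any $o(k\log k)$ queries.

Our polynomial-time version matches the optimal ratio when $\Delta\le k/2^{\sqrt{\log k}}$. For larger budgets we have proved only $O(\log k)$ in polynomial time. We have not tested the method on sequence data. Its landmark selection takes linear time per query, so it would be inexpensive to try in place of the uniform selection of [VBR+11].
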